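# A Cost-Preserving Rounding Algorithm for Multicommodity Flows in Undirected Outerplanar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a ring, one extra unit of capacity per link is enough to replace a fractional multicommodity flow by an integral flow of no greater cost. We prove a result of this kind for every simple undirected outerplanar network, and for demands of arbitrary sizes. Given nonnegative edge costs common to all commodities, our polynomial time algorithm places each demand on a single path. It does not increase the cost, and it increases the load of each edge by at most 14 times the largest demand. Earlier constant bounds for these networks concerned capacities only. We also show that no constant suffices for series-parallel networks, for grids with three rows and all terminals on the outer face, or for outerplanar networks with commodity-dependent costs. The half-integrality behind the ring result is not available here: already on a path with one hub, minimum cost multicommodity flow encodes arbitrary linear programs.

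**Keywords:** *Multicommodity flow, unsplittable flow, outerplanar networks, ring loading, linear programming.*

## 1 Introduction

A *multicommodity routing* problem is specified by a simple connected undirected *supply graph* $G=(V,E)$, with $V=\{1,\dots,n\}$, and by $k$ *demands*. Demand $j$ has two distinct end nodes and a size $d_j>0$. We write $\mathcal P_j$ for the set of paths joining its end nodes, and $d_{\max}$ for the largest size. A *fractional routing* gives each $P\in\mathcal P_j$ a value $f_j(P)\ge0$ so that

$$\sum_{P\in\mathcal P_j} f_j(P)=d_j\quad\text{for each demand } j. \tag{1}$$

Its *load vector* $y$ is given by

$$y(e)=\sum_j\ \sum_{P\in\mathcal P_j:\,e\in P} f_j(P)\quad\text{for each edge } e. \tag{2}$$

The routing is *feasible* for capacities $c$ if $y\le c$, and its *cost* under $w:E\to\mathbb R_+$ is $w\cdot y$. It is *unsplittable* if each demand uses one path. Integral routing is the special case in which all sizes equal one.

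A cheapest feasible fractional routing can be found by linear programming, but a network operator often needs an integral or unsplittable one. The question is then how much capacity must be added in order to obtain such a routing at no greater cost. Dinitz, Garg and Goemans [4] showed that $d_{\max}$ suffices for a single source when costs are ignored. Traub, Vargas Koch and Zenklusen [15] preserved cost with an excess of $2d_{\max}$ for a single source in a planar network. With many sources, Majthoub Almoghrabi, Skutella and Warode [8] preserved cost with an excess of $d_{\max}$ in directed two-terminal series-parallel networks.

Among undirected networks with many sources, the ring is the best understood. Shepherd and Zhang [13] gave a combinatorial algorithm that finds a half-integral minimum cost flow on a ring with integer data. They deduced that one more unit on each link yields an integral routing of no greater cost. For unsplittable ring routing, Schrijver, Seymour and Winkler [11] obtained an excess of $\frac32d_{\max}$ without costs. Swamy, Traub, Vargas Koch and Zenklusen [14] obtained $\frac{13}5d_{\max}$ with costs.

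The natural next class is that of *outerplanar* graphs, whose blocks are edges or rings with non-crossing chords. After work of Shapley and Shmoys [12], Alemán-Espinosa and Kumar [1] proved that an excess of $\frac{18}5d_{\max}$ suffices there. Alemán Espinosa and Schlomberg [2] improved on this and showed that no constant below $\frac43$ is possible. These results concern capacities only. To our knowledge, no constant excess was known to preserve cost in outerplanar graphs, even for integral routing.

We show that an excess of $14d_{\max}$ preserves cost in every outerplanar graph (Theorem 1). The algorithm first rearranges the flow so that the demands split around any one face cross pairwise, as they do on a ring in [11, 13]. It then rounds the faces one at a time by the greedy rule of [11]. The difficulty is that each face inherits errors from its parent, and these could accumulate over many faces. We arrange that a face always inherits at most two runs of errors, each with small partial sums. Planar flows were also reduced to partial sums in [15], for a single source.

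The hypotheses leave little room. Theorem 9 shows that an excess of order $\log n$ can be necessary if the chords are subdivided, if a third row is added to a ladder, or if each commodity has its own edge costs. Nor can one follow [13] in passing through a half-integral optimum. Theorem 10 shows that the exact problem on a fan is as general as linear programming, in the manner of the reductions of Itai [6] and of De Loera and Onn [3].

It remains to find the best constant, which lies between $\frac43$ and $14$. We also do not know whether some constant suffices for the graphs with no $K_{2,t}$ minor, for each fixed $t$.

## 2 Multicommodity Flows in Outerplanar Networks

### 2.1 Feasibility and Cost

In an outerplanar graph, a feasible fractional routing exists exactly when the capacity of each cut is at least the demand across it [10]. We assume that a fractional routing is given, for instance a cheapest feasible one, and we measure the excess from its loads.

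**Theorem 1** *Let $G$ be a simple undirected outerplanar graph, let $w:E\to\mathbb R_+$, and let $y$ be the load vector of a fractional routing. There is an unsplittable routing whose load vector $y'$ satisfies*

$$w\cdot y'\le w\cdot y\qquad\text{and}\qquad y'(e)\le y(e)+14\,d_{\max}\ \text{ for all } e\in E.$$

*For rational data it can be found in polynomial time.*

Given lengths $\ell(e)>0$, call a routing *geodesic* if it uses only shortest paths. Theorem 1 follows from a two-sided rounding theorem for such routings, which we prove in Section 2.2.

**Theorem 2** *Let $G$ be a simple undirected outerplanar graph with positive edge lengths, and let $y$ be the load vector of a geodesic fractional routing. There is a geodesic unsplittable routing whose load vector $y'$ satisfies $\|y'-y\|_\infty\le7\,d_{\max}$.*

The passage from two-sided errors to costs is the Lagrangian argument of Linhares and Swamy [7]; see also [14].

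**Proof of Theorem 1:** Among the fractional routings with loads at most $y$, choose one of least total load, and call its load vector $y_0$. By duality there is a vector $\lambda\ge0$ such that $y_0$ minimizes $(\mathbf 1+\lambda)\cdot y_0$ over all fractional routings. This routing is therefore geodesic for $\ell=\mathbf 1+\lambda$.

Let $Q$ be the polytope of load vectors of $\ell$-geodesic routings, and put $\Delta=7d_{\max}$. Let $y_1$ minimize $w\cdot y_1$ subject to $y_1\in Q$ and $\|y_1-y_0\|_\infty\le\Delta$. Duality gives $\pi\in\mathbb R^E$ such that $y_1$ minimizes $w+\pi$ over all of $Q$, and

$$\pi\cdot(y_1-y_0)=\Delta\|\pi\|_1 .$$

For large $M$ the lengths $M\ell+w+\pi$ are positive. Their shortest paths are those $\ell$-shortest paths that minimize $w+\pi$. We may thus apply Theorem 2 to $y_1$ with these lengths. The result $y'$ satisfies $(w+\pi)\cdot y'=(w+\pi)\cdot y_1$, and so

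$$w\cdot y'\le w\cdot y_1+\Delta\|\pi\|_1=(w+\pi)\cdot y_1-\pi\cdot y_0\le w\cdot y_0\le w\cdot y.$$

Finally, $y'(e)\le y_0(e)+2\Delta\le y(e)+14d_{\max}$. The running time is treated in Section 2.3. □

### 2.2 A Rounding Algorithm for Geodesic Routings

#### Faces and Sides

Scale the demands so that $d_{\max}=1$. An edge that is longer than the distance between its ends carries no flow, and we delete it. All paths of a demand traverse the same blocks between the same nodes, so each block may be rounded separately. We therefore assume that $G$ is a polygon with nodes $1,\dots,n$ in clockwise order, together with non-crossing chords, and that every edge is a shortest path.

The bounded faces of $G$ are its *inner* faces. We divide the unbounded face into $n$ *outer* faces, one for each edge of the polygon. The faces then form a tree $T$, with one edge for each edge of $G$. Root $T$ at the outer face of the edge $\{1,n\}$. An inner face $F$ has a parent $F^+$, and the edge $uv$ between them is the *top* of $F$. Here $u$ is the smallest node of $F$ and $v$ is the largest. For a set $X$ of faces, $\delta(X)$ denotes the set of edges with exactly one face in $X$.

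Each demand has two *terminals*, one at each end node. Number the terminals $1,\dots,2k$ in the order of their nodes, breaking ties arbitrarily. For a terminal $p$, let $\bar p$ be its partner and $d_p$ the size of its demand. Two demands *cross* if their terminals alternate. A terminal $p$ *passes* the face $F$ with top $uv$ if $p$ lies at a node strictly between $u$ and $v$, and $\bar p$ lies outside $\{u,\dots,v\}$.

A path from $p$ to $\bar p$ divides the faces into a left side and a right side. Whichever path is taken, the outer faces on its left are those met in going clockwise from $p$ to $\bar p$. Let $x_p(F)$ be the fraction of the demand that has $F$ on its left when directed away from $p$. These are the usual face potentials of a planar flow (cf. [5]). We have $x_{\bar p}=1-x_p$. If a directed edge has left face $L$ and right face $R$, then the net fraction of the demand that travels along it, away from $p$, is

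$$x_p(L)-x_p(R). \tag{3}$$

A demand and its terminals are *split* at $F$ if $0<x_p(F)<1$. Nothing is split at an outer face.

#### Algorithm Description

**Flat Faces:** An inner face $F$ is *flat* if one of its edges is as long as all its other edges together. This edge is unique, and we call it the *base* of $F$. Let $g_F$ be $-1$ on the base, $+1$ on the other edges of $F$, and $0$ elsewhere. A shortest path that uses the base may be sent around $F$ instead. The new walk has the same length, so it is again a shortest path.

A *representation* of $y$ consists of a geodesic routing, with load vector $\hat y$, and numbers $\alpha_F\ge0$ for the flat faces, such that

$$y=\hat y+\sum_F\alpha_F\,g_F. \tag{4}$$

The given routing with $\alpha=0$ is a representation. The entries of each $g_F$ have positive sum, so the representations form a polytope.

**Scores:** There are $2k$ *gaps* between cyclically consecutive terminals. Let $F$ have top $uv$. Give weight $2k$ to each gap between terminals $p$ and $p+1$ that both lie strictly between $u$ and $v$. Give weight $1$ to all other gaps. Let $\mu_F(p,q)$ be the weight of the gaps met in going clockwise from $p$ to $q$. The *score* of a routing at $F$ is

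$$\Phi_F=\sum_{p=1}^{2k} d_p\,x_p(F)\,\mu_F(p,\bar p).$$

**Bound and Free Terminals:** We shall replace $x$ by values $z_p(F)\in\{0,1\}$, with $z_{\bar p}=1-z_p$ and with $z=x$ wherever $x$ is integral. For adjacent faces $A,B$ we require that

$$z_p(A)>z_p(B)\quad\text{only if}\quad x_p(A)>x_p(B). \tag{5}$$

This is automatic if $p$ is unsplit at $A$ or at $B$. The *error* of $p$ at $F$ is $\varepsilon_p(F)=d_p(z_p(F)-x_p(F))$, so that $\varepsilon_{\bar p}=-\varepsilon_p$.

Suppose that $z_p(F^+)$ has been chosen and that $p$ is split at $F$. Call $p$ *bound* if $x_p(F)$ lies in the closed interval between $x_p(F^+)$ and $z_p(F^+)$. In this case the choice $z_p(F)=z_p(F^+)$ satisfies (5) for $F$ and $F^+$, and it puts $\varepsilon_p(F)$ between $0$ and $\varepsilon_p(F^+)$. Otherwise call $p$ *free*. Both choices of $z_p(F)$ then satisfy (5) for $F$ and $F^+$. A terminal that is unsplit at $F^+$ is free.

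**Balanced Runs:** A sequence of numbers, possibly empty, is *balanced* if every sum of consecutive terms has absolute value at most $1$. Consecutive parts and negatives of balanced sequences are balanced. The first statement below is the greedy rule of [11].

**Fact 3** *Let $S$ be a balanced sequence.*

1. *If $d,x\in[0,1]$, then $S$ remains balanced on appending a suitable one of $-dx$ and $d(1-x)$. The same holds for prepending.*
2. *$S$ remains balanced if its first or last term is moved towards zero without changing sign.*

**Proof:** The partial sums of $S$, including the empty sum, lie in an interval of length $1$. The two candidates for the next partial sum lie on opposite sides of the last one and differ by $d\le1$. Hence one of them is in the interval. In the second statement, each new sum of consecutive terms lies between two old ones. □

**Pockets:** Let $u'v'$ be an edge of $F$ other than its top, with $u'<v'$. The terminals that are split at $F$ and lie strictly between $u'$ and $v'$ form a *pocket* of $F$.

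The algorithm runs three routines in turn. STRAIGHTEN selects a representation of $y$. SWEEP rounds its routing. DIVERT sends about $\alpha_F$ units back around each flat face. List the inner faces as $F_1,\dots,F_m$, with parents before children.

> **STRAIGHTEN**
> Choose a representation that lexicographically maximizes $\big(\sum_F\alpha_F,\ \Phi_{F_1},\dots,\Phi_{F_m}\big)$
> Output its routing, its face potentials $x$, and $\alpha$

> **SWEEP**
> Set $z:=x$ wherever $x$ is integral
> For $F=F_1,\dots,F_m$, with top $uv$:
> 1. List the terminals in $\{u,\dots,v\}$ that are split at $F$ as $p_1<\dots<p_t<o_1<\dots<o_s<\bar p_1<\dots<\bar p_t$, where $o_1,\dots,o_s$ are those that pass $F$
> 2. Cut $o_1,\dots,o_s$ into consecutive runs $S_1,S_2$, each with balanced errors at $F^+$; call the position between them in the list the *break*
> 3. Set $z_o(F):=z_o(F^+)$ for each bound $o\in\{o_1,\dots,o_s\}$
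> 4. Round $o_1$ and $o_s$, if they are free, so that both runs have balanced errors at $F$
> 5. If a pocket has terminals on both sides of the break, let $i$ be the number of $\bar p_1,\dots,\bar p_t$ in it; otherwise let $i:=0$
> 6. Prepend $p_t,\dots,p_{i+1}$ to $S_1$ and append $\bar p_1,\dots,\bar p_i$ to $S_2$, rounding each by Fact 3.1
>
> Route each demand on the path whose sides are given by $z$

> **DIVERT**
> For each flat face $F$, in order of nonincreasing base length:
> Send demands that use the base around $F$, one at a time, until their total size is at least $\alpha_F-\frac12$ or none is left

#### Proof of Correctness

We begin with the operation that plays the part of uncrossing on a ring.

**Lemma 4** *Let $P,Q$ be shortest paths, and let $X,Y$ be their respective sides containing a face $F$. Let $Z$ be the component of $T[X\cap Y]$ that contains $F$. If $Z$ contains no outer face, then $\delta(X\setminus Z)$ and $\delta(Y\setminus Z)$ are shortest paths with the same ends as $P$ and $Q$. Together they use each edge as often as $P$ and $Q$ do.*

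**Proof:** The set $\delta(X\setminus Z)$ differs from $P$ by a sum, modulo 2, of boundaries of inner faces. Hence it contains a path with the same ends as $P$. The same holds for $Q$.

Only the edges of $\delta(Z)$ are affected. Let such an edge separate $A\in Z$ from $B\notin Z$. Then $B$ belongs to at most one of $X,Y$. So the edge was used at least once before, and it is used at most once afterwards. Since $P,Q$ are shortest and all lengths are positive, no edge is used less often than before, and the two new sets are exactly shortest paths. □

Suppose that $P,Q$ carry flow of two different demands. An *exchange on $Z$* moves a small amount $\theta>0$ from them to the two new paths. It preserves all loads and changes the potentials only on $Z$.

**Lemma 5** *The routing produced by* STRAIGHTEN *has the following properties.*

1. *If both end nodes of a demand lie on one side of an edge, then the demand is split at no face on the other side. Here the ends of the edge count as lying on both sides.*
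2. *Any two demands that are split at the same face cross.*
3. *If $p<r<q$ all pass $F$, and $p,q$ are split at $F$, then $x_r(F)=x_r(F^+)$.*

**Proof:** (1) Suppose that a flow path $P$ contains both ends of an edge $e\notin P$. Choose $e$ so that the subpath between its ends is minimal. This subpath and $e$ form a chordless cycle, which bounds an inner face $F$. Both are shortest paths, so $F$ is flat with base $e$. Moving flow from the subpath to $e$ allows us to increase $\alpha_F$, a contradiction.

Thus every flow path is induced. An induced path with both ends on one side of an edge stays on that side. It therefore does not separate any face on the other side from the outer faces there, and the claim follows.

(2) Suppose that two demands are split at $F$ and do not cross. Name their terminals $p,\bar p,q,\bar q$ in clockwise order. Take flow paths from $p$ and from $q$ that have $F$ on their left. Their left sides share no outer face, so Lemma 4 applies. For each $A\in Z$, the exchange increases $\Phi_A$ by

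$$\theta\big(\mu_A(\bar p,p)-\mu_A(p,\bar p)+\mu_A(\bar q,q)-\mu_A(q,\bar q)\big)=2\theta\big(\mu_A(\bar p,q)+\mu_A(\bar q,p)\big)>0.$$

No other objective changes, a contradiction.

(3) Suppose that $x_r(F)>x_r(F^+)$. Then some flow path $Q$ from $r$ has $F$ on its left and $F^+$ on its right. Take a flow path $P$ from $p$ with $F$ on its right, and form $X,Y,Z$ as in Lemma 4. Since $F^+\notin Y$, the set $Z$ consists of $F$ and descendants of $F$. Among the outer faces descended from $F$, those in $X$ come before the node of $p$, and those in $Y$ come after the node of $r$. Hence $Z$ contains no outer face.

The exchange raises $x_p(F)$ and lowers $x_r(F)$. It changes $\Phi_F$ by $2\theta(\mu_F(p,\bar p)-\mu_F(r,\bar r))$. The arc from $p$ to $\bar p$ has more gaps of weight $2k$ than the arc from $r$ to $\bar r$, and each arc has fewer than $2k$ gaps of weight $1$. So the change is positive. No earlier objective changes, a contradiction.

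If $x_r(F)<x_r(F^+)$, take $P$ from $r$ with $F$ on its right and $F^+$ on its left, and take $Q$ from $q$ with $F$ on its left. Now $F^+\notin X$, and the same argument applies to the pair $r<q$. □

The next lemma shows that errors do not accumulate down the tree.

**Lemma 6** *Steps 1–6 of* SWEEP *can be carried out, and the resulting $z$ satisfies (5). For every inner face $F$:*

1. *The errors at $F$ of each pocket can be cut into two balanced sequences.*
2. *$\big|\sum_{p\in I}\varepsilon_p(F)\big|\le3$ for every cyclic interval $I$ of terminals.*

**Proof:** We use induction down $T$. Let $F$ have top $uv$. By Lemma 5.1, a demand split at $F$ has an end node strictly between $u$ and $v$. So either it has a terminal that passes $F$, or both its end nodes lie in $\{u,\dots,v\}$. In the second case it is unsplit at $F^+$, and its terminals are free. All these demands cross pairwise by Lemma 5.2, so the list has the form stated in Step 1.

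If $F^+$ is the root, then $s=0$. Otherwise consider the pocket of $F^+$ belonging to $uv$. Its terminals pass $F$, by Lemma 5.1. By Lemma 5.3, its terminals strictly between $o_1$ and $o_s$ are exactly $o_2,\dots,o_{s-1}$. Thus the errors at $F^+$ of $o_1,\dots,o_s$ are a consecutive part of the errors of this pocket, apart from a possible zero at either end. By induction, Step 2 is possible.

Lemma 5.3 also shows that $o_2,\dots,o_{s-1}$ are bound and keep their errors. Each of $o_1,o_s$ is at an end of its run. If it is bound, Fact 3.2 applies. If it is free, we remove it and put it back by Fact 3.1. This carries out Steps 3 and 4.

The pockets of $F$ are disjoint intervals of the list, so at most one has terminals on both sides of the break. Thus Step 5 is well defined. Step 6 rounds only free terminals, one from each remaining demand. All choices satisfy (5).

We now verify the first statement. By Lemma 5.1, no pocket contains both terminals of a demand. A pocket with terminals on both sides of the break contains $\bar p_1,\dots,\bar p_i$ and no later terminal of the list. Hence it contains none of $p_1,\dots,p_i$, and it lies within the final runs $S_1,S_2$.

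Every other pocket lies on one side of the break. The part of the list before the break consists of $p_1,\dots,p_i$ followed by $S_1$. The errors of $p_1,\dots,p_i$ are balanced, being the negatives of consecutive errors in $S_2$. Likewise, the part after the break consists of $S_2$ followed by the partners of a consecutive part of $S_1$. This proves the first statement.

The final runs $S_1,S_2$ contain one terminal of each demand split at $F$, and these terminals are consecutive among the split terminals. Since the demands cross pairwise, their partners follow in the same order. Around the polygon, the errors therefore form four balanced runs: those of $S_1$, those of $S_2$, and their negatives. The errors sum to zero. Either $I$ or its complement consists of at most three consecutive parts of these runs, together with unsplit terminals. This proves the second statement. □

Since $z_p-x_p$ vanishes on the outer faces, substituting $z_p$ for $x_p$ in (3) changes the flow by a circulation. We thus obtain an integral unit flow from $p$ to $\bar p$. By (5), it uses an edge only in a direction in which the fractional demand used it. Along such an edge the distance from $p$ increases by the length of the edge. The flow is therefore a single shortest path, and SWEEP returns a geodesic unsplittable routing. Write its load vector as $\hat y+\eta$.

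To analyse DIVERT we must bound certain sums of entries of $\eta$. A *stack at $e$* is a path of $T$ containing the edge $e$, in which each other edge is the base of the flat face that it shares with its neighbour nearer to $e$. In particular, $\{e\}$ is a stack.

**Lemma 7** *Every stack $K$ satisfies $\big|\sum_{e'\in K}\eta(e')\big|\le6$.*

**Proof:** Let $K$ be a stack at $e=uv$. Let $U$ be the set of nodes that are at least as close to $u$ as to $v$. A shortest path to $u$ from a node of $U$ stays in $U$. A shortest path to $v$ from any other node stays outside $U$. So $U$ and its complement are connected, and by planarity they are intervals of the polygon. Let $I$ be the cyclic interval of terminals lying in $U$.

Call a directed edge *good* if every shortest path that traverses it starts in $U$ and ends outside $U$. The edge from $u$ to $v$ is good. Suppose that a flat face has a good edge other than its base. Direct the path around the face so that it agrees with this edge, and direct the base to have the same first node as the path. Then the base is good too, since any shortest path through it can be sent around the face. In this way every edge of $K$ receives a good direction. The face shared by two consecutive edges of $K$ is on the left of one and on the right of the other.

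In any geodesic routing, the load of a good edge with left face $L$ and right face $R$ is

$$\sum_{p\in I}d_p\big(x_p(L)-x_p(R)\big).$$

Indeed, a demand with exactly one terminal in $I$ can traverse the edge only in its good direction when leaving that terminal, so (3) applies. Any other demand does not use the edge and contributes zero to the sum.

Apply this formula to $z$ and to $x$, subtract, and sum over $K$. The sum telescopes to

$$\sum_{p\in I}\varepsilon_p(A)-\sum_{p\in I}\varepsilon_p(B),$$

where $A,B$ are the end faces of $K$. Errors vanish at outer faces, so Lemma 6.2 gives the bound. □

The last lemma completes the proof of Theorem 2.

**Lemma 8** DIVERT *produces a geodesic unsplittable routing whose load vector $y'$ satisfies $\|y'-y\|_\infty\le7$.*

**Proof:** Each diversion keeps a demand on a shortest path. For a flat face $F$, let $D_F$ be $\alpha_F$ minus the total size sent around $F$. Sizes are at most $1$, so $D_F\ge-\frac12$. Call $F$ *exhausted* if $D_F>\frac12$. The base of an exhausted face was emptied. It stays empty, because later diversions add load only to shorter edges.

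For a face $F$ at an edge $e$, put $\gamma(e,F)=D_F\,g_F(e)$ if $F$ is flat, and $\gamma(e,F)=0$ otherwise. If $F,F'$ are the two faces at $e$, then (4) gives

$$y'(e)-y(e)=\eta(e)-\gamma(e,F)-\gamma(e,F'). \tag{6}$$

For the upper bound we may assume that $y'(e)>0$. Then $e$ is not the base of an exhausted face, so both values of $\gamma$ are at least $-\frac12$. By Lemma 7, $y'(e)-y(e)\le6+1$.

For the lower bound, suppose that $\gamma(e,F)>\frac12$. Then $F$ is exhausted, and its base $e_1$ is different from $e$. Let $F^*$ be the other face at $e_1$. Since $y'(e_1)=0\le y(e_1)$, equation (6) for $e_1$ gives

$$\gamma(e,F)=D_F\le-\eta(e_1)+\gamma(e_1,F^*).$$

If $\gamma(e_1,F^*)>\frac12$, we repeat the argument. Each step moves away from $e$ in $T$, so the process ends. In every case we obtain

$$\gamma(e,F)\le\tfrac12-\eta(e_1)-\dots-\eta(e_r)$$

for some $r\ge0$, where $e,e_1,\dots,e_r$ is a stack at $e$ that leaves through $F$. Do the same through $F'$. The two stacks join to form one stack $K$ at $e$. By (6) and Lemma 7,

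$$y'(e)-y(e)\ge\sum_{e'\in K}\eta(e')-1\ge-7. \qquad\square$$

**End Proof of Theorem 2.**

### 2.3 Running Time

The two linear programs in the proof of Theorem 1 have formulations of polynomial size in terms of arc flows. Their optimal primal and dual solutions, and a suitable $M$, have polynomial encoding length.

STRAIGHTEN: A geodesic routing is described by one flow for each demand, in the acyclic digraph formed by its shortest paths. By (3), the potentials are affine functions of these flows. The routine thus solves $m+1\le n$ linear programs, each over the optimal face of the one before. Every optimum is attained at a vertex of the polytope of representations, so the numbers remain of polynomial size.

SWEEP and DIVERT: For each face these routines perform a number of additions, multiplications and comparisons that is polynomial in $k$ and $n$.

For integral routing with demands written in binary, first fix the integer part of the flow on each path of a path decomposition. What remains can be divided into polynomially many unit demands. Hence 14 extra units on each edge give an integral routing of no greater cost in polynomial time.

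## 3 Limits of the Result

### 3.1 Other Networks and Other Costs

A *fan* is a path together with a hub joined to each of its nodes by a *spoke*. Fans are outerplanar. The examples below rest on a descent in a binary tree, as in Hoffman's example in discrepancy theory (see [9]).

**Theorem 9** *For each $h\ge1$ there are instances with $O(2^h)$ nodes, unit demands and a fractional routing with loads $y$, such that every integral routing of no greater cost has load at least $y(e)+h/2$ on some edge $e$. Such instances exist of each of the following kinds.*

1. *$G$ is a subdivision of an outerplanar graph, and hence is series-parallel. Edge costs are common to all demands.*
2. *$G$ is a fan, and each demand has its own edge costs.*
3. *$G$ is a grid with three rows, and all terminals lie in the top and bottom rows. Edge costs are common to all demands.*

**Proof:** In each instance every demand has exactly two cheapest paths, and the fractional routing puts $\frac12$ on each. An integral routing of no greater cost must choose one of the two.

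(1) Take the path $0,1,\dots,2^h$ with unit costs. For each dyadic interval $J$ of length at least $2$, add a node $s_J$ joined to both ends of $J$ by edges of cost $2^h$. Place a demand between $s_J$ and the midpoint of $J$. Its cheapest paths run along the left half and along the right half of $J$. Each edge of the path has fractional load $h/2$.

Given an integral choice, start with $J=[0,2^h]$ and pass repeatedly to the half used by the demand of $J$. After $h$ steps we reach an edge of load $h$.

(2) Use the same path, with a single hub in place of the nodes $s_J$. For the demand of $J$, the spokes at the two ends of $J$ cost $0$, and all other spokes cost $2^h$. The argument is unchanged.

(3) We describe the columns from left to right by a word. The letter $L(a)$ is a column whose lower vertical edge costs $a$. The letter $U(a)$ is a column whose upper vertical edge costs $a$. Every other edge of the grid costs $4h+2$. Let $W_{h+1}$ be empty, and put

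$$W_i=L(2i+1)\ W_{i+1}\ U(2i)\ L(2i)\ W_{i+1}\ U(2i+1)\qquad(1\le i\le h).$$

The grid is given by $W_1$. Each copy of $W_i$ in this recursion, for $i\le h$, has a demand from the bottom of its first column to the top of its last.

A cheapest path for this demand never moves left and uses no vertical edge of cost $4h+2$. So it uses a lower vertical edge and, further right, an upper one. The two edges of cost $2i$ occur in the wrong order, and those inside the copies of $W_{i+1}$ cost at least $2i+2$. The cheapest choices are therefore $L(2i+1),U(2i)$ and $L(2i),U(2i+1)$. The first path follows the middle row across the left copy of $W_{i+1}$, and the second follows it across the right copy.

The two paths are edge-disjoint, so each middle edge has fractional load at most $h/2$. Descending as in (1) gives a middle edge of load at least $h$. □

In the third example the obstruction is due to the costs. With integer capacities, adding one unit to suitable edges makes the instance Eulerian, and an integral routing then exists by [10].

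### 3.2 Exact Solutions on a Fan

**Theorem 10** *Let $A\in\{0,1,-1\}^{m\times r}$, $b\in\mathbb Z^m$ and $\Pi=\{\xi\in[0,1]^r:A\xi=b\}$. In polynomial time one can construct a number $C$ and an instance on a fan with $O(mr)$ nodes, unit demands, integer capacities and common nonnegative integer edge costs, with the following properties. Every feasible fractional routing costs at least $C$. Those of cost $C$ are in affine bijection with $\Pi$, and the integral ones correspond to the integer points of $\Pi$.*

**Proof:** Take the path $1,\dots,2r(3m+1)$. Give its edges length $1$ and give the spokes length $r$. Arrange the positions $s=1,\dots,6rm$ in $3m$ consecutive *rows*, each consisting of $r$ consecutive *pairs*. In odd rows label the $j$th pair $(\xi_j,1-\xi_j)$, and in even rows label it $(1-\xi_j,\xi_j)$. In row $3i$, erase the label $1-\xi_j$ if $A_{ij}=1$, and erase the label $\xi_j$ if $A_{ij}=-1$.

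Each position $s$ that still has a label gets a unit demand between $s$ and $s+2r$. This demand has two shortest paths, one along the path and one through the hub. Let $\rho_s$ be the amount sent along the path, with $\rho_s=0$ at erased positions. In a geodesic routing the edge $\{s,s+1\}$ has load $\rho_{s-2r+1}+\dots+\rho_s$, for $2r\le s\le6rm$.

We *mark* the following edges and give them the stated capacities.

- The spoke at $s+2r$, whenever $s$ and $s+2r$ both have labels. Its capacity is $1$.
- The edge $\{s,s+1\}$, whenever $s$ is the last position of row $3i-2$ or of a pair in row $3i-1$. Its capacity is $r$.
- The edge $\{s,s+1\}$, where $s$ is the last position of row $3i$. Its capacity is $b_i+|\{j:A_{ij}\ne1\}|$.

If one of these capacities is negative, then $\Pi$ is empty and any infeasible instance will do. Unmarked edges get capacity $6rm$. The cost of an edge is its length, less $1$ if it is marked. Let $C$ be $2r$ times the number of demands, minus the total capacity of the marked edges. Every feasible routing costs at least $C$. Equality holds exactly when the routing is geodesic and saturates all marked edges.

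Consider such a routing. The marked spokes give $\rho_{s+2r}=1-\rho_s$ whenever both positions have labels. Let $\sigma,\sigma'$ be the sums of $\rho$ over the $j$th pair in rows $3i-2$ and $3i-1$. The spokes give $\sigma'=2-\sigma$. Two successive marked edges of the second kind give $\sigma'=\sigma$. Hence $\sigma=\sigma'=1$.

Define $\xi$ from the first row. Since each pair in row $3i$ keeps at least one label, induction over the rows shows that $\rho_s$ equals the label of $s$ throughout. The sum of row $3i$ is then $(A\xi)_i+|\{j:A_{ij}\ne1\}|$, so the marked edges of the third kind give $A\xi=b$.

Conversely, for any $\xi\in\Pi$ the labels define a geodesic routing that saturates the marked edges. This routing is integral exactly when $\xi$ is. □

Feasibility of a rational linear program reduces in polynomial time to non-emptiness of such a set $\Pi$, by scaling the variables and expanding the coefficients in binary (cf. [6]). An exact algorithm for fans would therefore solve general linear programs. The system $\xi_1=\dots=\xi_r$, $\sum_j\xi_j=1$ shows that an optimal flow on a fan may need any prescribed denominator $r$. Finally, exact cover is the case in which $A$ is a $0,1$ matrix and $b=\mathbf 1$. So without extra capacity, minimum cost integral routing on a fan is NP-hard.

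## References

[1] D. Alemán-Espinosa, N. Kumar, Unsplittable multicommodity flows in outerplanar graphs, *Proceedings of IPCO*, (2025); arXiv:2505.13635.

[2] D. Alemán Espinosa, N. Schlomberg, Pinning on tight cuts: improved algorithm and bounds for unsplittable multicommodity flows in outerplanar graphs, arXiv:2606.04456, (2026).

[3] J. A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optimization*, **17**, (2006) 806-821.

[4] Y. Dinitz, N. Garg, M. X. Goemans, On the single-source unsplittable flow problem, *Combinatorica*, **19**, (1999) 17-41.

[5] R. Hassin, Maximum flow in $(s,t)$ planar networks, *Information Processing Letters*, **13**, (1981) 107.

[6] A. Itai, Two-commodity flow, *Journal of the ACM*, **25**, (1978) 596-611.

[7] A. Linhares, C. Swamy, Approximating min-cost chain-constrained spanning trees: a reduction from weighted to unweighted problems, *Mathematical Programming*, **172**, (2018) 17-34.

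[8] M. Majthoub Almoghrabi, M. Skutella, P. Warode, Integer and unsplittable multiflows in series-parallel digraphs, *Proceedings of IPCO*, (2025).

[9] J. Matoušek, *Geometric Discrepancy*, Springer, Berlin, 1999.

[10] H. Okamura, P. Seymour, Multicommodity flows in planar graphs, *J. Combinatorial Theory B*, **31**, (1981) 75-81.

[11] A. Schrijver, P. Seymour, P. Winkler, The ring loading problem, *SIAM J. Discrete Math.*, **11**, (1998) 1-14.

[12] R. Shapley, D. B. Shmoys, Small additive error for unsplittable multicommodity flow in outerplanar graphs, *Proceedings of WAOA*, (2024).

[13] B. Shepherd, L. Zhang, A cycle augmentation algorithm for minimum cost multicommodity flows on a ring, *Discrete Applied Mathematics*, **110**, (2001) 301-315.

[14] C. Swamy, V. Traub, L. Vargas Koch, R. Zenklusen, Unsplittable cost flows from unweighted error-bounded variants, arXiv:2510.21287, (2025).

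[15] V. Traub, L. Vargas Koch, R. Zenklusen, Single-source unsplittable flows in planar graphs, *Proceedings of SODA*, (2024).
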